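## Priors on the RKHS Whose Posterior Modes Are Tikhonov Estimators: A Construction and Its Limits

Claude

*Autonomous unpublished manuscript*

### Abstract

Kernel ridge regression and the support vector machine are often described as posterior modes under a prior "proportional to $\exp(-\lambda\|f\|_K^2)$". When the reproducing kernel Hilbert space (RKHS) is infinite-dimensional, the Gaussian process meant by this phrase gives the RKHS probability zero. Bayesian kernel models do place a prior on the RKHS, but their known relation to regularization concerns only the function space. We show that the estimators can be made to agree as well. For a class of kernels that includes the Gaussian, all Matérn, and the Brownian bridge kernels, we construct a data-independent prior on signed measures whose posterior modes, defined by small balls in the RKHS norm, are exactly the Tikhonov estimators. This holds for every data set and every continuous loss that is bounded below. For these kernels we characterize the subspaces of the RKHS that carry such a prior. We then prove several limits. The prior cannot come from a Gaussian or Lévy process. For Hölder kernels it must have infinitely many knots, and for some Hölder kernels it does not exist. Finally, any prior whose small-ball probabilities follow the Tikhonov penalty at *every* point of the RKHS gives the RKHS probability zero.

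**Keywords:** reproducing kernel Hilbert space, Bayesian kernel model, MAP estimation, small-ball probabilities, doubling sets, Lévy processes

## 1. Introduction

The correspondence between regularization and Bayesian estimation goes back to Kimeldorf and Wahba (1970), and it underlies many probabilistic readings of kernel methods (Tipping, 2001; Sollich, 2002). Let $K$ be a Mercer kernel on a compact set $\mathcal X\subset\mathbb R^d$. We assume throughout that its RKHS $\mathcal H_K$ is infinite-dimensional. A *Tikhonov estimator* is a minimizer over $\mathcal H_K$ of

$$J(f)=L(f)+\lambda\|f\|_K^2,\qquad L(f)=L_0\big(f(x_1),\dots,f(x_n)\big), \tag{1}$$

where $\lambda>0$. We call the loss $L$ *admissible* if $L_0$ is continuous and bounded below. The squared, hinge, logistic and probit losses are admissible. By the representer theorem, every minimizer lies in the space of finite expansions

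$$\mathcal H_0=\operatorname{span}\{K_u:u\in\mathcal X\},\qquad K_u=K(\cdot,u).$$

Formally, $e^{-J}$ is a posterior density on $\mathcal H_K$ and the estimator is its mode. But $\mathcal H_K$ has no Lebesgue measure against which to take this density. The usual substitute is the Gaussian process with covariance $K/(2\lambda)$, whose paths almost surely lie outside $\mathcal H_K$ (Kallianpur, 1970). A smoother Gaussian process can have its paths in $\mathcal H_K$ (Lukić and Beder, 2001), but it corresponds to a different penalty.

Pillai et al. (2007) studied priors that live on $\mathcal H_K$ itself. Their *Bayesian kernel model* draws a signed measure $\gamma$ from a prior on a space $\Gamma$ and sets

$$f=\mathcal L_K[\gamma]=\int_{\mathcal X}K(\cdot,u)\,\gamma(du).$$

They proved that the finite signed measures are mapped onto a dense subspace of $\mathcal H_K$, and they interpreted this as an equivalence between regularization and the Bayesian kernel model. We ask how far this equivalence can be strengthened:

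> For which spaces $\Gamma$ is there a single prior whose posterior modes are the Tikhonov estimators, whatever the data and the loss?

We call such a prior a *Tikhonov prior* (Definition 4). Our answer applies to *regular* kernels (Definition 7). These include the Gaussian kernel, every Matérn kernel, and the two spline kernels used as examples by Pillai et al. (2007).

**Theorem 1** *Let $K$ be regular and $\lambda>0$. Let $\Gamma$ be a Banach space that is continuously embedded in the finite signed measures on $\mathcal X$ with the total variation norm. Some prior on $\Gamma$ induces a Tikhonov prior on $\mathcal H_K$ if and only if $\mathcal L_K[\Gamma]$ is dense in $\mathcal H_K$.*

For regular kernels, density is therefore exactly the condition under which the estimators can be made to agree. The prior has the form $e^{-\lambda\|f\|_K^2}\mu(df)$ up to normalization. Here $\mu$ is a probability measure under which small balls around all finite expansions have asymptotically equal and maximal mass.

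### 1.1 Overview

Section 2 defines Tikhonov priors and, for regular kernels, characterizes the subspaces that carry one. It also shows that Hölder kernels require infinitely many knots. Section 3 verifies regularity for standard kernels and gives a Hölder kernel that has no Tikhonov prior. Section 4 rules out Gaussian and Lévy process priors and proves an analogue of Kallianpur's theorem for arbitrary priors. Section 5 is a discussion. The main construction is in Appendix A, and the other deferred proofs are in Appendix B.

**Remark 2** *We use the small-ball modes of Dashti et al. (2013). For Gaussian priors on separable Banach spaces, Lambley (2023) proved that posterior modes are the minimizers of a Tikhonov functional whose penalty is the squared Cameron–Martin norm. Related results exist for Besov and Cauchy priors (Agapiou et al., 2018; Ayanbayev et al., 2022). These works start from a prior and compute its penalty, which is finite only on a much smaller space than the one carrying the prior. Here the penalty is given, and the prior must be carried by the space on which the penalty is finite. We know of no earlier construction of this kind.*

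**Remark 3** *Several tools have precedents. Lambley and Sullivan (2023) and Klebanov et al. (2023) build measures with prescribed fine structure to study modes, and the latter use orthogonal directions in $\ell^2$. Partitions of unity obtained by averaging random partitions of doubling spaces appear in Lee and Naor (2005). Theorem 12 is in the spirit of the theorem of Sudakov (1959) on quasi-invariant measures.*

## 2. Characterizing the Function Spaces that Carry a Tikhonov Prior

In this section we first derive what a Tikhonov prior must look like and then state when one exists.

### 2.1 Properties of Posterior Modes

Write $B(f,\delta)$ for an open ball, in the norm of $\mathcal H_K$ unless stated otherwise. For a nonzero finite Borel measure $P$, put

$$M_P(\delta)=\sup_g P(B(g,\delta)).$$

A point $f$ is a *mode* of $P$ if $P(B(f,\delta))/M_P(\delta)\to1$ as $\delta\to0$. Such points are also called strong modes.

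**Definition 4** *A Borel probability measure $\Pi$ on $\mathcal H_K$ is a Tikhonov prior with parameter $\lambda$ if, for every admissible loss $L$, the modes of the posterior proportional to $e^{-L(f)}\Pi(df)$ are exactly the minimizers of (1).*

Our negative results use this property only for the squared loss and for $L=0$, through the following proposition.

**Proposition 5** *If $\Pi$ is a Tikhonov prior, then*

$$\lim_{\delta\to0}\frac{\Pi(B(f,\delta))}{M_\Pi(\delta)}=e^{-\lambda\|f\|_K^2}\qquad\text{for every } f\in\mathcal H_0, \tag{2}$$

*and $M_\Pi(\delta)=O(\delta^k)$ for every $k$.*

We will pass from pointwise to uniform bounds by Baire's theorem. Let $\Pi$ be a probability measure on a separable Banach space, with $0$ in its support. Call $f$ *comparable* if $\Pi(B(f,\delta))/\Pi(B(0,\delta))$ stays bounded away from $0$ and $\infty$ as $\delta\to0$.

**Lemma 6** *The set of comparable points is the increasing union of the closed sets*

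$$A_m=\Big\{f:\ m^{-1}\le\frac{\Pi(B(f,\delta))}{\Pi(B(0,\delta))}\le m\ \text{ for all }\delta>0\Big\},\qquad m\in\mathbb N.$$

### 2.2 Regular Kernels and Reference Measures

A subset $S$ of a metric space is *doubling* if there are constants $C,a$ with the following property. For all $r,\eta>0$, an $\eta$-separated subset of $S$ has at most $C(1+r/\eta)^a$ points in any ball of radius $r$. Subsets, finite unions, finite products and bi-Lipschitz images of doubling sets are doubling (see Heinonen, 2001).

**Definition 7** *The kernel $K$ is regular if $\mathcal H_0$ is a countable union of doubling subsets of $\mathcal H_K$.*

A set *carries* a measure if it has a Borel subset of full measure. We call a linear subspace *thick* if it carries a probability measure $P$ with $M_P(\delta)=O(\delta^k)$ for every $k$. Our main construction is the following.

**Theorem 8** *Let $H$ be an infinite-dimensional separable Hilbert space, $S\subset H$ a countable union of doubling sets, and $E\subset H$ a dense thick linear subspace. Then $E$ carries a probability measure $\mu$ of which every point of $S$ is a mode.*

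With $S=\mathcal H_0$, the measure $\mu$ replaces the missing Lebesgue measure at every point that can be a Tikhonov estimator.

**Theorem 9** *Let $K$ be regular. A linear subspace $E\subset\mathcal H_K$ carries a Tikhonov prior if and only if it is dense and thick. In that case $E$ carries a probability measure $\mu$ such that, for every $\lambda>0$,*

$$\Pi_\lambda(df)\propto e^{-\lambda\|f\|_K^2}\,\mu(df)$$

*is a Tikhonov prior with parameter $\lambda$.*

Theorem 1 follows because a dense continuous linear image of a Banach space is thick. It applies to the discrete measures. When $\mathcal X$ is the closure of its interior, it also applies to the measures with square-integrable or continuous densities. The next corollary shows how close the prior can come to a finite representation.

**Corollary 10** *(a) If $K$ is Hölder continuous, every Tikhonov prior gives $\mathcal H_0$ probability zero.*

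*(b) Let $K$ be regular, let $(u_j)$ be a dense sequence of distinct points of $\mathcal X$, and let $(\varepsilon_j)$ be any positive summable sequence. Then some Tikhonov prior is carried by the series $\sum_jw_jK_{u_j}$ with $w_j=O(\varepsilon_j)$.*

For a regular Hölder kernel, infinitely many knots are thus necessary, but their weights may decay at any prescribed rate.

## 3. Concrete Examples

We first show that the usual translation-invariant kernels are regular.

**Proposition 11** *Let $K(x,u)=\int e^{i\omega\cdot(x-u)}p(\omega)\,d\omega$, where $p\ge0$ is even. Then $K$ is regular in each of the following cases:*

1. *$0<\int(1+|\omega|^2)\,p(\omega)\,d\omega<\infty$;*
2. *$p(\omega)\asymp(1+|\omega|^2)^{-s}$ for some $s>d/2$.*

The first case contains the Gaussian kernel, and the second contains all Matérn kernels.

**Example 1 (Brownian bridge and periodic splines)** On $[0,1]$ consider

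$$K(x,u)=x\wedge u-xu\qquad\text{and}\qquad K(x,u)=\tfrac12\big(|x-u|-\tfrac12\big)^2-\tfrac1{24}.$$

Both have RKHS norm $\|f'\|_2$. The first RKHS consists of the $H^1$ functions vanishing at $0$ and $1$, and the second of the periodic $H^1$ functions with mean zero (Pillai et al., 2007, Section 3).

For $m\ge3$, let $I_m=[1/m,1-1/m]$ in the first case and $I_m=[0,1-1/m]$ in the second. Restricting either $\mathcal H_K$ or $H^1(\mathbb R)$ to $I_m$ gives $H^1(I_m)$, with equivalent norms. Since $\|\mathcal L_K[\gamma]\|_K=\sup\{\int g\,d\gamma:\|g\|_K\le1\}$, it follows that

$$\|\mathcal L_K[\gamma]\|_K\asymp\|\gamma\|_{H^{-1}(\mathbb R)}\qquad\text{for $\gamma$ supported in } I_m .$$

We have $K_0=K_1=0$ in the first case and $K_0=K_1$ in the second. Hence every element of $\mathcal H_0$ can be written with knots in some $I_m$. By Proposition 11 with $s=d=1$, both kernels are regular. In particular, the corresponding smoothing splines are the posterior modes of a Bayesian kernel model.

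**Example 2 (A Hölder kernel with no Tikhonov prior)** *There is a Mercer kernel on $[0,1]$, Hölder continuous of every order less than one, whose RKHS carries no Tikhonov prior.*

**Proof** Let $N_k=2^{k!}$ and $b_k=\prod_{l\le k}(2N_l+1)$. Let $\mathcal C\subset[0,1]$ be the Cantor set of points $u=\sum_k2i_k/b_k$ with digits $i_k\in\{0,\dots,N_k\}$. It contains $0$ and $1$. Take orthonormal vectors $e_{k,i}$ for $k\ge1$ and $1\le i\le N_k$, put $e_{k,0}=0$, and define

$$\varphi(u)=\sum_kN_k^{-1/2}e_{k,i_k},\qquad u\in\mathcal C.$$

Extend $\varphi$ linearly across the gaps of $\mathcal C$ and set $K(x,u)=\langle\varphi(x),\varphi(u)\rangle$. We identify $K_u$ with $\varphi(u)$.

Suppose the digits of $u,u'\in\mathcal C$ first differ at position $k$. Then $|u-u'|\ge1/b_k$, and $|K(u,v)-K(u',v)|\le2/N_k$ for all $v\in\mathcal C$. Since $\log b_k/\log N_k\to1$, the kernel is Hölder of every order less than one on $\mathcal C^2$. Linear interpolation preserves this property.

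Suppose that $\Pi$ is a Tikhonov prior. By (2), $\varphi(u)+\varphi(v)$ is comparable for all $u,v\in\mathcal C$. Apply Lemma 6 and Baire's theorem on $\mathcal C^2$. There are $m$, $k_0$, and a choice of the first $k_0$ digits of $u$ and $v$, such that $\varphi(u)+\varphi(v)\in A_m$ whatever the later digits are. Let $f_0$ be the point obtained when all later digits vanish. For $k>k_0$, $1\le i\le N_k$ and $h=N_k^{-1/2}e_{k,i}$, the points $f_0$, $f_0+h$ and $f_0+2h$ lie in $A_m$. At these three points, the values of

$$\Phi_t(f)=\int e^{-t\|g-f\|_K^2}\,\Pi(dg)=\int_0^\infty2t\delta e^{-t\delta^2}\,\Pi(B(f,\delta))\,d\delta$$

therefore agree within a factor $m^2$.

Let $\mathbb E_t$ denote expectation under the probability proportional to $e^{-t\|g-f_0\|_K^2}\Pi(dg)$. Put $b=\log(4m^2)$, $t=bN_k$ and $W=\exp(2t\langle h,g-f_0\rangle_K)$. Then

$$\mathbb E_tW=e^{b}\,\frac{\Phi_t(f_0+h)}{\Phi_t(f_0)}\ge4,\qquad \mathbb E_tW^2=e^{4b}\,\frac{\Phi_t(f_0+2h)}{\Phi_t(f_0)}\le m^2e^{4b}.$$

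By the Paley–Zygmund inequality, $W\ge2$ with probability at least $c=4m^{-2}e^{-4b}$. On this event $\langle e_{k,i},g-f_0\rangle_K^2\ge(\log2)^2/(4b^2N_k)$. Summing over $i$ gives

$$\mathbb E_t\|g-f_0\|_K^2\ge\frac{c(\log2)^2}{4b^2}\qquad\text{for } t=bN_k,\ k>k_0.$$

On the other hand, for every $r>0$ and $t\ge r^{-2}$,

$$\mathbb E_t\|g-f_0\|_K^2\le r^2+\frac{r^2e^{-tr^2}}{e^{-tr^2/4}\,\Pi(B(f_0,r/2))}.$$

So this expectation tends to zero as $t\to\infty$, a contradiction. ■

## 4. Gaussian and Lévy Process Priors

We now turn to two families of priors proposed for Bayesian kernel models. The results of this section hold for every Mercer kernel with an infinite-dimensional RKHS.

### 4.1 Gaussian Processes

We recall the following facts (Bogachev, 1998; Lambley, 2023, Section 2.2 and Corollary 3.3). Let $P$ be a centered Gaussian measure with full support on a separable Banach space. Its Cameron–Martin space is compactly embedded in that space, and

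$$\lim_{\delta\to0}\frac{P(B(f,\delta))}{P(B(0,\delta))}=\exp\big(-\tfrac12\|f\|_{\rm CM}^2\big), \tag{3}$$

where $\|f\|_{\rm CM}=\infty$ outside the Cameron–Martin space.

A continuous Gaussian process with covariance $K/(2\lambda)$ thus has small-ball ratios $e^{-\lambda\|f\|_K^2}$, in the supremum norm, at every $f\in\mathcal H_K$. Equation (2) gives these ratios only on $\mathcal H_0$. One might hope for a prior on $\mathcal H_K$ with these ratios everywhere, at least in a weaker norm. This is impossible, whether or not the prior is Gaussian.

**Theorem 12** *Let $\mathcal H_K$ be continuously embedded in a separable Banach space $\mathbb B$, such as $C(\mathcal X)$. Let $\Pi$ be a Borel probability measure on $\mathbb B$ with $0$ in its support. If every point of $\mathcal H_K$ is comparable in the norm of $\mathbb B$, then $\Pi(\mathcal H_K)=0$.*

**Proof** Put $v(\delta)=\Pi(B(0,\delta))$, and let $U$ be the closed unit ball of $\mathcal H_K$. It is weakly compact, hence closed in $\mathbb B$. By Lemma 6 and Baire's theorem in $\mathcal H_K$, some $A_m$ contains a set $f_0+rU$ with $r>0$.

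Suppose that $\Pi(\mathcal H_K)>0$. Countably many translates of $(r/4)U$ cover $\mathcal H_K$. After increasing $m$, some set $W=A_m\cap(f_1+(r/4)U)$ therefore has positive probability.

Let $N(\varepsilon)$ be the supremum of the sizes of subsets of $U$ that are $\varepsilon$-separated in $\mathbb B$. Packing disjoint $\delta$-balls with centers in $f_0+rU$ gives

$$N(2\delta/r)\,v(\delta)\le m.$$

Covering $W$ by the $\delta$-balls around a maximal $\delta$-separated subset gives

$$\Pi(W)\le m\,N(4\delta/r)\,v(\delta).$$

Thus $N$ is finite, and $N(\varepsilon)\le m^2N(2\varepsilon)/\Pi(W)$ for all $\varepsilon>0$. Hence $N(\varepsilon)=O(\varepsilon^{-a})$ for some $a$. But a $k$-dimensional section of $U$ gives $N(\varepsilon)\ge c_k\varepsilon^{-k}$ for every $k$, a contradiction. ■

The construction in Theorem 9 avoids this obstruction because the representer theorem confines all estimators to $\mathcal H_0$. Gaussian priors cannot take advantage of this.

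**Proposition 13** *No Gaussian measure on $\mathcal H_K$ is a Tikhonov prior.*

**Proof** A Tikhonov prior has full support by (2). If it is Gaussian, (3) shows that its only mode is its mean, so the mean is zero. Comparing (2) and (3) gives $\|f\|_{\rm CM}^2=2\lambda\|f\|_K^2$ on the infinite-dimensional space $\mathcal H_0$. This contradicts the compactness of the Cameron–Martin embedding. ■

### 4.2 Lévy Processes

Under a Lévy process prior, a jump of size $w$ at $u$ adds $wK_u$ to $f$. If the jumps contribute nothing, $f$ is Gaussian. Otherwise we can split off a set of jumps with finite positive intensity and $wK_u\ne0$, and these are independent of the rest of the process. Together with Proposition 13, the next result therefore excludes every Lévy process prior, including gamma and stable processes with or without truncation.

**Proposition 14** *Let $h_1,\dots,h_N$ be the points of a Poisson process on $\mathcal H_0\setminus\{0\}$ with finite nonzero intensity $\nu$. Let $g$ be an independent random element of $\mathcal H_K$. Then the law $\Pi$ of $F=g+\sum_jh_j$ is not a Tikhonov prior.*

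**Proof** Choose a small open ball around a nonzero point of the support of $\nu$, such that $\langle h,h'\rangle_K\ge c>0$ for all $h,h'$ in the ball. Absorbing the other Poisson points into $g$, we may assume that this ball carries $\nu$. The Mecke formula (Last and Penrose, 2017, Chapter 4) gives

$$\mathbb E\big[N;\,F\in B(f,\delta)\big]=\int\Pi(B(f-h,\delta))\,\nu(dh),$$

$$\mathbb E\big[N(N-1);\,F\in B(f,\delta)\big]=\iint\Pi(B(f-h-h',\delta))\,\nu(dh)\,\nu(dh').$$

Suppose that $\Pi$ is a Tikhonov prior, and let $f\in\mathcal H_0$. Divide by $\Pi(B(f,\delta))$ and let $\delta\to0$. By (2) and bounded convergence, the first two conditional factorial moments of $N$ tend to

$$m_1=\int e^{2\lambda\langle f,h\rangle_K-\lambda\|h\|_K^2}\,\nu(dh),$$

$$m_2=\iint e^{2\lambda\langle f,h+h'\rangle_K-\lambda\|h+h'\|_K^2}\,\nu(dh)\,\nu(dh')\le e^{-2\lambda c}\,m_1^2 .$$

Conditional variances are nonnegative, so $m_1^2\le m_1+m_2$. Hence $m_1\le(1-e^{-2\lambda c})^{-1}$ for every $f\in\mathcal H_0$. Now take $f=\tau h_0$, with $h_0\in\mathcal H_0$ in the ball. Then $m_1\to\infty$ as $\tau\to\infty$, a contradiction. ■

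## 5. Discussion

For regular kernels, the equivalence between regularization and Bayesian kernel models extends from the function spaces to the estimators. Some condition on the kernel is needed, and the prior cannot be a Gaussian or Lévy process prior.

Agreement of modes says little about the bulk of a prior. Let $K$ be regular, let $\Pi_0$ be any prior on $\mathcal H_K$, and let $\xi$ be the random element used in Appendix A.3 to build $\Pi_\lambda$. Consider

$$(1-\varepsilon)\,\Pi_0*\operatorname{law}(\varepsilon\xi)+\varepsilon\,\Pi_\lambda .$$

By (10), the first term gives every $\delta$-ball a mass that is uniformly negligible compared with $M_{\Pi_\lambda}(\delta)$. Since $e^{-L}$ is bounded, the mixture is again a Tikhonov prior. Letting $\varepsilon\to0$ shows that Tikhonov priors are weakly dense among all priors on $\mathcal H_K$. An interpretation of (1) as a posterior mode therefore does not, by itself, justify any particular credible set.

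We leave three problems open.

1. *Kernels.* Find a necessary and sufficient condition on $K$ for a Tikhonov prior to exist.
2. *Norms.* Decide whether Theorem 1 holds for modes defined by the supremum norm.
3. *Computation.* Our construction establishes existence. Find a Tikhonov prior whose posterior is easy to simulate.

## Appendix A. Proof of Theorem 8

In this appendix $|\cdot|$ denotes the norm of $H$. We first build, at a single scale, a mixture of Gaussian bumps that is nearly constant on a doubling set. We then join the scales. Finally we use orthogonal directions to turn the bumps into probabilities of balls.

### A.1 A Single Scale

**Lemma 15** *Let $S\subset H$ be nonempty, bounded and doubling, and let $0<\varepsilon<1$. There are constants $C,a$ such that for every $t\ge1$ some finite measure $\nu$ on $H$ has the following properties. First,*

$$\nu(H)\le Ct^a,\qquad\nu\{y:t|x-y|^2<v\}\le C(1+v)^a\quad(x\in H,\ v>0). \tag{4}$$

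*Second, $Q(x)=\int e^{-t|x-y|^2}\nu(dy)$ is at most $1+\varepsilon$ on $H$ and at least $1-\varepsilon$ on $S$.*

**Proof** Dilate $H$ by $\sqrt t$. This preserves the doubling constants and replaces $t$ by $1$ in $Q$ and in the second bound of (4). Put $\eta=\sqrt{\varepsilon/3}$, and let $\{p_i\}$ be a maximal $\eta$-separated subset of the dilated set. Its size is at most polynomial in $t$.

By doubling, we can choose $R\ge2$, then put $\kappa=\varepsilon/(3R^2)$, and then choose $\Lambda\ge R$, so that for all $x\in H$

$$\sum_{|x-p_i|>R}e^{-(|x-p_i|-1)^2/8}\le\frac\varepsilon3,\qquad\sum_{|x-p_i|>\Lambda}e^{-\kappa|x-p_i|^2}\le\varepsilon. \tag{5}$$

These choices do not depend on $t$. Put $\theta=1-\kappa\ge1/2$.

Call $j\ne i$ a *neighbor* of $i$ if $|p_j-p_i|\le2\Lambda$. Let $F_i$ be the span of $p_j-p_i$ over the neighbors $j$, and let $P_i$ be the orthogonal projection onto $F_i$. The dimension $d_i$ of $F_i$ is at most some $d_*$ that does not depend on $t$. Define the cell

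$$C_i=\{z\in H:\ |z-p_i|<|z-p_j|\text{ for every neighbor } j\}.$$

Whether $z\in C_i$ depends only on $P_i(z-p_i)$. The cells of neighbors are disjoint.

Let $\nu_i$ be the image under $w\mapsto p_i+\theta w$ of the measure

$$(\theta/\pi)^{d_i/2}\,e^{-\kappa\theta|w|^2}\,1_{C_i}(p_i+w)\,dw\quad\text{on } F_i,$$

read as a unit mass if $d_i=0$. Put $\nu=\sum_i\nu_i$. Let $Z$ be a centered Gaussian vector with covariance $(2\theta)^{-1}I$ on the span of all the differences $p_j-p_k$. Apply the identity

$$|\zeta-\theta w|^2+\kappa\theta|w|^2=\theta|w-\zeta|^2+\kappa|\zeta|^2$$

with $\zeta=P_i(x-p_i)$, and integrate over $w$. This gives

$$Q(x)=\sum_i\exp\Big(-|(I-P_i)(x-p_i)|^2-\kappa|P_i(x-p_i)|^2\Big)\,\mathbf P(x+Z\in C_i). \tag{6}$$

*Upper bound.* The cells with $|x-p_i|\le\Lambda$ are pairwise disjoint, so their terms in (6) sum to at most $1$. The other terms sum to at most $\varepsilon$ by (5).

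*Lower bound.* Let $x$ lie in the dilated set, and choose $k$ with $|x-p_k|\le\eta$. The nearest net point to $x+Z$ is almost surely unique, and $x+Z$ lies in its cell. Suppose this point is $p_i$, with $r=|x-p_i|>R$. Then

$$2\langle Z,p_i-p_k\rangle\ge r^2-1,\qquad|p_i-p_k|\le r+1.$$

This has probability at most $e^{-(r-1)^2/8}$. By (5),

$$\sum_{|x-p_i|\le R}\mathbf P(x+Z\in C_i)\ge1-\varepsilon/3.$$

For each $i$ in this sum we have $p_k-p_i\in F_i$, so $|(I-P_i)(x-p_i)|\le\eta$. Hence $Q(x)\ge e^{-\eta^2-\kappa R^2}(1-\varepsilon/3)\ge1-\varepsilon$.

*Growth bounds.* The measure $\nu_i$ is at most $\kappa^{-d_*/2}$ times the law of $p_i+G_i$, where $G_i$ is centered Gaussian on $F_i$ with covariance $\theta(2\kappa)^{-1}I$. This gives the first bound in (4). All the $|G_i|$ are stochastically dominated by $Y$, the norm of a $d_*$-dimensional centered Gaussian vector with covariance $\kappa^{-1}I$. Therefore

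$$\nu(B(x,r))\le\kappa^{-d_*/2}\,\mathbb E\,\#\{i:|x-p_i|<r+Y\}.$$

The doubling property and the finiteness of all moments of $Y$ give the second bound. ■

### A.2 Joining the Scales

Let $D:[0,\infty)\to[1,\infty)$ be nondecreasing, $1$-Lipschitz and unbounded. Put

$$V(s)=\exp\Big(-\int_0^{\log(1/s)}D(z)\,dz\Big),\qquad0<s\le1. \tag{7}$$

**Lemma 16** *Let $S\subset H$ be a countable union of doubling sets. There is a finite measure $m$ on $H\times(0,1]$ such that*

$$F(x,s)=m\{(y,\rho):|x-y|^2+\rho<s\}$$

*satisfies*

$$\limsup_{s\to0}\ \sup_{x\in H}\frac{F(x,s)}{V(s)}\le1,\qquad\lim_{s\to0}\frac{F(x,s)}{V(s)}=1\quad(x\in S).$$

**Proof** We may assume that $S$ is nonempty. Write it as an increasing union of nonempty bounded doubling sets $S_n$.

*A change of variable.* For $\ell\ge0$, define $\rho(\ell)$ by $V(\rho(\ell))=e^{-\ell}$. Put $z(\ell)=\log(1/\rho(\ell))$ and $t(\ell)=D(z(\ell))e^{z(\ell)}\ge1$. Then $z'=1/D(z)$ and $\rho'=-1/t$. The function $z$ is concave with $z(0)=0$, and $\beta(\ell)=2z(\ell)/\ell$ decreases to zero. Since $\log D$ is $1$-Lipschitz,

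$$0\le\log\frac{t(\ell+v)}{t(\ell)}\le2\big(z(\ell+v)-z(\ell)\big)\le v\,\beta(\ell+v)\qquad(v>0). \tag{8}$$

Put $\ell_0=1$, $\ell_{j+1}=\ell_j+1+\beta(\ell_j)^{-1/2}$ and $t_j=t(\ell_j)$. The gaps $\ell_{j+1}-\ell_j$ exceed $1$ and tend to infinity. By (8), $t_{j+1}/t_j\to1$ and $\log t_j=o(\ell_{j-1})$. For $j\ge1$, let $\chi_j$ be the piecewise linear hat function that equals $1$ at $\ell_j$ and vanishes outside $(\ell_{j-1},\ell_{j+1})$.

*The pieces.* Let $\nu_{n,j}$ and $Q_{n,j}$ be given by Lemma 15 for $S_n$, $\varepsilon=1/(n+1)$ and $t=t_j$. Let $m_{n,j}$ be the image of $\nu_{n,j}(dy)\,\chi_j(\ell)e^{-\ell}d\ell$ under $(y,\ell)\mapsto(y,\rho(\ell))$. For given $x,n,j$, write

$$G(v)=\nu_{n,j}\{y:t_j|x-y|^2<v\},\qquad\text{so that}\qquad Q_{n,j}(x)=\int_0^\infty e^{-v}G(v)\,dv.$$

The contribution of $m_{n,j}$ to $F(x,s)/V(s)$ at $s=\rho(\ell)$ is

$$T_{n,j}(x,\ell)=\int_0^\infty e^{-v}\chi_j(\ell+v)\,G\big(t_j[\rho(\ell)-\rho(\ell+v)]\big)\,dv.$$

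We claim that for each $n$ there is $j_n\ge2$ such that, for all $j\ge j_n$, the mass of $m_{n,j}$ is at most $e^{-\ell_{j-1}/2}$ and

$$\big|T_{n,j}(x,\ell)-\chi_j(\ell)Q_{n,j}(x)\big|\le\frac1n\,e^{-(\ell_{j-2}-\ell)_+/2}\,1_{\{\ell<\ell_{j+1}\}}\qquad(x\in H,\ \ell\ge0). \tag{9}$$

Fix $n$, and with it the constants $C,a$ of (4). The mass of $m_{n,j}$ is at most $Ct_j^ae^{-\ell_{j-1}}$, which proves the first part of the claim.

If $j$ is large and $\chi_j(\ell+v)>0$, then $t_j\le2t(\ell+v)$. Also $\rho(\ell)-\rho(\ell+v)\le v/t(\ell)$. By (8), the argument of $G$ in $T_{n,j}$ is then at most $2ve^{v\beta(\ell_{j-1})}$. Once $a\beta(\ell_{j-1})\le1/4$, (4) bounds the integrand of $T_{n,j}$ by $C'e^{-v/2}$, where $C'$ depends only on $n$. We now distinguish three cases.

- If $\ell\ge\ell_{j+1}$, both terms on the left of (9) vanish.

- If $\ell<\ell_{j-2}$, then $\chi_j(\ell)=0$ and $T_{n,j}\le2C'e^{-(\ell_{j-1}-\ell)/2}$. This gives (9) for large $j$, because $\ell_{j-1}-\ell_{j-2}\to\infty$.

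- Let $\ell_{j-2}\le\ell<\ell_{j+1}$. The parts of both integrals over $v>v_0$ are uniformly small when $v_0$ is large. For fixed $v_0$, as $j\to\infty$, we have uniformly in such $\ell$ and in $0<v\le v_0$
 $$\chi_j(\ell+v)-\chi_j(\ell)\to0,\qquad t_j[\rho(\ell)-\rho(\ell+v)]/v\to1.$$
 Since $G$ is monotone and satisfies (4),
 $$\int_0^\infty e^{-v}|G(cv)-G(v)|\,dv\le C\int_0^\infty\big|c^{-1}e^{-v/c}-e^{-v}\big|(1+v)^a\,dv,$$
 and the right side tends to zero as $c\to1$. By monotonicity of $G$ again, the left side of (9) tends to zero uniformly in $x$ and $\ell$.

This proves the claim.

*Summation.* Take $(j_n)$ strictly increasing, and put $n(j)=n$ for $j_n\le j<j_{n+1}$. The measure $m=\sum_{j\ge j_1}m_{n(j),j}$ is finite. For each $\ell$, the right sides of (9) sum to at most an absolute constant divided by $\min\{n(j):\ell_{j+1}>\ell\}$. Hence, uniformly in $x$,

$$\frac{F(x,\rho(\ell))}{V(\rho(\ell))}=\sum_{j\ge j_1}\chi_j(\ell)\,Q_{n(j),j}(x)+o(1)\qquad(\ell\to\infty).$$

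For large $\ell$ the sum is a convex combination of at most two terms, whose indices $n(j)$ tend to infinity. Lemma 15 now gives both conclusions. ■

### A.3 From Bumps to Balls

Since $E$ is thick, it carries the law of a random element $\xi$ such that

$$q(\delta)=\sup_x\mathbf P(\xi\in B(x,\delta))=O(\delta^k)\qquad\text{for every } k.$$

After conditioning and rescaling, we may assume that $|\xi|\le1$.

The function $g(z)=-z^{-1}\log q(e^{-z/4})$ tends to infinity. We can therefore choose $D$ as in A.2 with $D\le g-1$ for large $z$. Equation (7) gives $V(e^{-z})\ge e^{-zD(z)}$, so $q(s^{1/4})\le sV(s)$ for small $s$. Consequently, for every $\sigma>0$ there is a constant $C_\sigma$ such that

$$q(\sqrt s/\sigma)\le C_\sigma\,sV(s)\qquad(0<s\le1). \tag{10}$$

Since $D(z)\le D(0)+z$, we also have $V(s+cs^2)/V(s)\to1$ as $s\to0$, for every real $c$.

Let $m$ be given by Lemma 16, and let $\|m\|$ be its mass. Let $e_1,e_2,\dots$ be orthonormal in $H$. For $k\ge1$, put $\sigma_k=4^{-k}/20$ and choose an integer $M_k$ with

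$$\frac9{M_k\sigma_k^2}\le\min\big(2^{-k},\,C_{\sigma_k}^{-1}\big).$$

Since $E$ is dense, there is a Borel map $\pi_k:H\to E$ with countable range and $|\pi_k(y)-y|\le\sigma_k$.

Given $(y,\rho)$ with $2^{-k}<\rho\le2^{1-k}$, draw $I$ uniformly from $\{1,\dots,M_k\}$, independently of $\xi$, and set

$$f=\pi_k\big(y+\sqrt\rho\,e_I\big)+\sigma_k\xi. \tag{11}$$

Let $\mu_0$ be the integral of the law of $f$ against $m(dy,d\rho)$. It is a finite measure carried by $E$.

Fix $x\in H$, and suppose that $|y-x|\le3$. Call $I$ *bad* if $|\langle e_I,y-x\rangle|>\sigma_k$. By Bessel's inequality, this has probability at most $9/(M_k\sigma_k^2)$. The point $f$ is within $2\sigma_k$ of $y+\sqrt\rho\,e_I$. If $I$ is not bad, expanding the square gives

$$\Big|\,|f-x|^2-|y-x|^2-\rho\,\Big|\le2\sigma_k+16\sigma_k+4\sigma_k^2\le4^{-k}\le\min(\rho^2,\rho/2). \tag{12}$$

Now let $s$ be small. If $|f-x|^2<s$, then $|y-x|\le3$. If in addition $I$ is not bad, (12) gives first $\rho<2s$ and then $|y-x|^2+\rho<s+4s^2$. If $I$ is bad, we condition on $(y,\rho,I)$ and apply (10) to the term $\sigma_k\xi$. By the choice of $M_k$,

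$$\mu_0(B(x,\sqrt s))\le F(x,s+4s^2)+\|m\|\,sV(s).$$

Conversely, suppose that $|y-x|^2+\rho<s-s^2$. Then $I$ is bad with probability at most $2^{-k}<\rho<s$. If it is not bad, (12) gives $|f-x|^2<s$. Thus

$$\mu_0(B(x,\sqrt s))\ge(1-s)\,F(x,s-s^2).$$

By Lemma 16, $M_{\mu_0}(\sqrt s)\le(1+o(1))V(s)$, and $\mu_0(B(x,\sqrt s))\sim V(s)$ for every $x\in S$. The probability measure $\mu=\mu_0/\|m\|$ proves Theorem 8. ■

## Appendix B. Proofs of the Remaining Results

### B.1 Proof for Proposition 5

Taking $L=0$ shows that $0$ is a mode of $\Pi$. Let $f=\sum_ic_iK_{x_i}$, put $y_i=f(x_i)+\lambda c_i$, and take $L(g)=\sum_i(y_i-g(x_i))^2$. The reproducing property gives

$$L(g)-L(f)=-2\lambda\langle f,g-f\rangle_K+\sum_i(g-f)(x_i)^2.$$

Hence $J(g)-J(f)\ge\lambda\|g-f\|_K^2$, so $f$ is a posterior mode. In particular $f$ lies in the support of $\Pi$. Since $L$ is continuous, for every $g\in\mathcal H_K$ we get

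$$\limsup_{\delta\to0}\frac{\Pi(B(g,\delta))}{\Pi(B(f,\delta))}\le\exp\Big(-2\lambda\langle f,g-f\rangle_K+\sum_i(g-f)(x_i)^2\Big).$$

Apply this inequality to consecutive points of the chain $0,f/N,2f/N,\dots,f$, once in each direction, and multiply. The upper and lower limits of $\Pi(B(f,\delta))/\Pi(B(0,\delta))$ are then both $\exp(-\lambda\|f\|_K^2+O(1/N))$. Letting $N\to\infty$ proves (2).

Let $F\subset\mathcal H_0$ be a $k$-dimensional subspace. By Fubini's theorem,

$$\int_F\Pi(B(f,\delta))\,df\le c_k\delta^k.$$

By (2) and Fatou's lemma, the left side is at least a positive constant times $M_\Pi(\delta)$ for small $\delta$. ■

### B.2 Proof for Lemma 6

If $f$ is comparable, the ratio is bounded above and below for small $\delta$. For larger $\delta$, both probabilities lie between a positive constant and $1$. So $f$ lies in some $A_m$, and the converse is clear.

Suppose that $f_j\in A_m$ and $f_j\to f$. For $\delta'<\delta$ and large $j$, we have $B(f_j,\delta')\subset B(f,\delta)$ and $B(f,\delta')\subset B(f_j,\delta)$. Hence

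$$\Pi(B(f,\delta))\ge m^{-1}\Pi(B(0,\delta')),\qquad\Pi(B(f,\delta'))\le m\,\Pi(B(0,\delta)).$$

Letting $\delta'\uparrow\delta$ shows that $f\in A_m$. ■

### B.3 Proof for Theorem 9

If $E$ carries a Tikhonov prior, it is thick by Proposition 5. It is dense because the support of the prior contains $\mathcal H_0$.

Conversely, take $\mu$ from Theorem 8 with $S=\mathcal H_0$. The posterior under $\Pi_\lambda$ is proportional to $\psi\,d\mu$, where $\psi=e^{-J}$.

Projection onto $\operatorname{span}\{K_{x_i}\}$ leaves $L$ unchanged and strictly decreases the norm of any function outside this span. On the span, $J$ is continuous and coercive. So minimizers of $J$ exist, and all of them lie in $\mathcal H_0$.

The function $\psi$ is uniformly continuous on bounded sets and tends to zero at infinity, so it is uniformly continuous. Therefore, uniformly in $g$,

$$\int_{B(g,\delta)}\psi\,d\mu=(\psi(g)+o(1))\,\mu(B(g,\delta))\le(\psi(g)+o(1))\,M_\mu(\delta).$$

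A minimizer of $J$ is a mode of $\mu$, so there the integral is asymptotic to $M_\mu(\delta)\max\psi$. The supremum over $g$ has the same asymptotics, so every minimizer is a posterior mode. At any other $g$, the ratio to the supremum has upper limit at most $\psi(g)/\max\psi<1$. ■

### B.4 Proof for Theorem 1

Necessity follows from (2). For sufficiency, note that $\mathcal L_K:\Gamma\to\mathcal H_K$ is bounded, because

$$\|\mathcal L_K[\gamma]\|_K\le\|\gamma\|_{\rm TV}\sup_uK(u,u)^{1/2}.$$

Choose $\gamma_1,\gamma_2,\dots$ in the unit ball of $\Gamma$ with linearly independent images. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and put

$$\xi=\mathcal L_K\Big[\sum_i2^{-i}U_i\gamma_i\Big].$$

This element takes values in a compact subset of $\mathcal L_K[\Gamma]$. Given $U_{k+1},U_{k+2},\dots$, it is uniform on a translate of a fixed $k$-dimensional parallelepiped. Its ball probabilities are therefore uniformly $O(\delta^k)$, and $\mathcal L_K[\Gamma]$ is thick.

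Use this $\xi$, rescaled, in (11), and choose a preimage in $\Gamma$ for each of the countably many values of the maps $\pi_k$. Then $\mu$ is the image of a Borel probability measure on $\Gamma$. Weighting that measure by $\exp(-\lambda\|\mathcal L_K[\gamma]\|_K^2)$ and normalizing gives a prior on $\Gamma$ that induces $\Pi_\lambda$. ■

### B.5 Proof for Corollary 10

(a) If $K$ is Hölder continuous, so is the map $u\mapsto K_u$ into $\mathcal H_K$. The compact set $\{\sum_{i\le k}w_iK_{u_i}:|w_i|\le k,\ u_i\in\mathcal X\}$ is then covered by $O(\delta^{-b})$ balls of radius $\delta$, for some $b$ depending on $k$. Its probability is $O(\delta^{-b}M_\Pi(\delta))$, which tends to zero by Proposition 5. These sets exhaust $\mathcal H_0$.

(b) Apply Theorem 1 to the space of measures $\sum_jw_j\delta_{u_j}$ with finite norm $\sup_j|w_j|/\varepsilon_j$. Its image contains every $K_{u_j}$, so it is dense. ■

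### B.6 Proof for Proposition 11

The map $K_u\mapsto e^{i\omega\cdot u}$ embeds $\mathcal H_0$ isometrically in $L^2(p)$. Let $\Theta_k\subset\mathbb R^k\times\mathbb R^{dk}$ be the open set of $(w,u)$ with nonzero weights and distinct knots, and put

$$\Psi(w,u)=\sum_{j\le k}w_je^{i\omega\cdot u_j}.$$

Since each $\Theta_k$ has a countable base, it suffices to show that every point of $\Theta_k$ has a neighborhood whose image under $\Psi$ is doubling.

In case 1, $\Psi$ is continuously differentiable into $L^2(p)$. The functions $e^{i\omega\cdot u_j}$ and $\omega_le^{i\omega\cdot u_j}$ are real-analytic and linearly independent. No nontrivial combination of them can vanish on the set $\{p>0\}$, which has positive measure. Thus the derivative of $\Psi$ is injective, and $\Psi$ is locally bi-Lipschitz.

In case 2, the norm of $L^2(p)$ is equivalent to the $H^{-s}(\mathbb R^d)$ norm of the corresponding measure. Fix a point of $\Theta_k$. Choose smooth cutoff functions with disjoint compact supports, each equal to $1$ near one of its knots. Let $\gamma=\sum_jw_j\delta_{u_j}$ and $\gamma'=\sum_jw_j'\delta_{u_j'}$ come from a small neighborhood of this point.

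Testing $\gamma-\gamma'$ against the $j$th cutoff bounds $|w_j-w_j'|$ by a constant times $\|\gamma-\gamma'\|_{H^{-s}}$. Multiplication by the cutoff is bounded on $H^{-s}$, so the same bound holds for $\|w_j\delta_{u_j}-w_j'\delta_{u_j'}\|_{H^{-s}}$. The weights are bounded away from zero and infinity. With the triangle inequality, we obtain

$$\|\gamma-\gamma'\|_{H^{-s}}\asymp\sum_j\Big(|w_j-w_j'|+\|\delta_{u_j}-\delta_{u_j'}\|_{H^{-s}}\Big).$$

Finally, for small $r=|u-u'|$, splitting the Fourier integral at $|\omega|=1/r$ gives

$$\|\delta_u-\delta_{u'}\|_{H^{-s}}\asymp\begin{cases}r^{s-d/2},&s-d/2<1,\\ r\sqrt{\log(1/r)},&s-d/2=1,\\ r,&s-d/2>1.\end{cases}$$

In each case a small Euclidean ball is doubling in this metric. The image of a small product neighborhood is therefore bi-Lipschitz equivalent to a finite product of doubling sets. ■

## References

- Sergios Agapiou, Martin Burger, Masoumeh Dashti, and Tapio Helin. Sparsity-promoting and edge-preserving maximum a posteriori estimators in non-parametric Bayesian inverse problems. *Inverse Problems*, 34:045002, 2018.
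- Birzhan Ayanbayev, Ilja Klebanov, Han Cheng Lie, and T. J. Sullivan. Γ-convergence of Onsager–Machlup functionals: II. Infinite product measures on Banach spaces. *Inverse Problems*, 38:025006, 2022.
- Vladimir I. Bogachev. *Gaussian Measures*. American Mathematical Society, Providence, RI, 1998.
- Masoumeh Dashti, Kody J. H. Law, Andrew M. Stuart, and Jochen Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems*, 29:095017, 2013.
- Juha Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, New York, NY, 2001.
- Gopinath Kallianpur. The role of reproducing kernel Hilbert spaces in the study of Gaussian processes. *Advances in Probability and Related Topics*, 2:49–83, 1970.
- George S. Kimeldorf and Grace Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *Ann. Math. Statist.*, 41(2):495–502, 1970.
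- Ilja Klebanov, Hefin Lambley, and T. J. Sullivan. Classification of small-ball modes and maximum a posteriori estimators. arXiv:2306.16278, 2023.
- Hefin Lambley. Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. arXiv:2304.13622, 2023.
- Hefin Lambley and T. J. Sullivan. An order-theoretic perspective on modes and maximum a posteriori estimation in Bayesian inverse problems. arXiv:2209.11517, 2023.
- Günter Last and Mathew Penrose. *Lectures on the Poisson Process*. Cambridge Univ. Press, Cambridge, UK, 2017.
- James R. Lee and Assaf Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160:59–95, 2005.
- Milan N. Lukić and Jay H. Beder. Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Trans. Amer. Math. Soc.*, 353(10):3945–3969, 2001.
- Natesh S. Pillai, Qiang Wu, Feng Liang, Sayan Mukherjee, and Robert L. Wolpert. Characterizing the function space for Bayesian kernel models. *J. Mach. Learn. Res.*, 8:1769–1797, 2007.
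- Peter Sollich. Bayesian methods for support vector machines: Evidence and predictive class probabilities. *Machine Learning*, 46:21–52, 2002.
- Vladimir N. Sudakov. Linear sets with quasi-invariant measure. *Dokl. Akad. Nauk SSSR*, 127:524–525, 1959.
- Michael E. Tipping. Sparse Bayesian learning and the relevance vector machine. *J. Mach. Learn. Res.*, 1:211–244, 2001.
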